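# How Deep Can the Scalpel Cut? Gradient Surgery on Long Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bloop method of Hsieh et al. (2024) extends from two losses to a hierarchy of any length by orthogonalizing the gradients in order of priority. We ask what each additional level costs, and find that it roughly halves the exponent of the accuracy. With $k+1$ losses, fixed weights and step size $\eta$, Bloop ends within distance $O(\eta^{1/(2^k-1)})$ of the solution on a class of problems that contains hierarchical least squares, and this order is attained. Beyond two losses, this makes Bloop slower than a weighted sum. On general convex hierarchies with quadratic growth, Bloop can move away from the solution forever. There, the same exponent limits every rule that combines the gradients with bounded nonnegative coefficients: the best squared distance after $T$ steps is $\Theta(T^{-1/(2^k-1)})$, even if the coefficients are chosen with full knowledge of the problem. A weighted sum with doubly exponential weights attains this rate.

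## 1 Introduction

Training objectives often come with an order of priority. One first fits the data, then uses the remaining freedom to lower a second loss, then a third. Given losses $L_0,\dots,L_k$ on $\mathbb R^p$, this defines the nested sets

$$M_{-1}=\mathbb R^p,\qquad M_j=\arg\min_{\theta\in M_{j-1}}L_j(\theta),$$

and the goal is to reach $M_k$.

**Mixed training.** The usual approach is gradient descent on a weighted sum of the losses. The weights must be widely separated to respect the priorities, so the sum is badly conditioned.

**Gradient surgery.** Bloop instead projects each gradient orthogonally to those of higher priority (Hsieh et al., 2024, Section 2.3). To first order, no loss is then affected by the steps taken for later ones, so all weights can be of order one. Hsieh et al. (Section 3.3) show on a two-loss quadratic that this can remove the conditioning problem. They do not analyze longer hierarchies.

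**The cost of depth.** Orthogonality holds at every level, which suggests that additional levels are nearly free. We ask how the accuracy of gradient surgery actually depends on $k$. The answer is governed by the number

$$n=2^k-1 .$$

**Contributions.** Section 2 recalls the algorithm and explains where $n$ comes from. In Section 3.1, we prove that the error of Bloop has exact order $\eta^{1/n}$ when the solution sets are affine. Section 3.2 shows that mixed training is faster on these problems, and that Bloop can fail on other convex ones. In Section 3.3, we determine the optimal rate, at every depth, for all surgery rules with bounded nonnegative coefficients. Section 4 compares these results with earlier work.

## 2 The Multi-Level Bloop Algorithm

### 2.1 Setting

We work with full-batch gradients $g_j=\nabla L_j(\theta)$. Let $\pi_0=g_0$, and let $\pi_j$ be the projection of $g_j$ on the orthogonal complement of $\mathrm{span}(g_0,\dots,g_{j-1})$. Given fixed weights $\lambda_0=1$ and $\lambda_1,\dots,\lambda_k>0$, Bloop iterates

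$$\theta^{t+1}=\theta^t-\eta\, d^t,\qquad d=\sum_{j=0}^k\lambda_j\pi_j. \tag{1}$$

We write $L_j^*$ for the value of $L_j$ on $M_j$, and $r_j(\theta)=\mathrm{dist}(\theta,M_j)$. Thus $0=r_{-1}\le r_0\le\dots\le r_k$. Throughout, $k\ge1$, $0<\mu\le L$ and $B>0$.

**Assumption 1 (Regular hierarchy).** For every $j$, the loss $L_j$ is $L$-smooth, $M_j$ is nonempty, $\|\nabla L_j\|\le B$ on $M_j$, and $L_j-L_j^*\ge\frac\mu2r_j^2$ on $M_{j-1}$.

**Assumption 2 (Flat hierarchy).** There is an orthogonal block decomposition $\theta=(x_0,\dots,x_k)$ such that $L_j$ depends only on $x_0,\dots,x_j$, is $L$-smooth, and is $\mu$-strongly convex in $x_j$.

A flat hierarchy has a unique solution, which we place at the origin. Then $M_j=\{x_0=\dots=x_j=0\}$, and Assumption 1 holds for any $B\ge\max_j\|\nabla L_j(0)\|$. We write $\nabla_j$ for the gradient in the block $x_j$.

Every hierarchy of least-squares losses with a unique solution is flat. To see this, let $x_j$ range over the directions that the $j$-th design matrix adds to the row spaces of the earlier ones.

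### 2.2 Main intuition

This subsection is heuristic. The step along $\pi_{j-1}$ raises $L_j$ at a rate of order $\|\pi_{j-1}\|$, while the step along $\pi_j$ lowers it at rate $\|\pi_j\|^2$. At equilibrium, we therefore expect $\|\pi_{j-1}\|\approx\|\pi_j\|^2$.

Next, Gram–Schmidt divides by $\|\pi_0\|,\dots,\|\pi_{k-1}\|$ in turn. The coefficient of $g_0$ in $d$ is about the inverse of their product, and the iteration becomes unstable once that product falls below $\eta$. Setting $\varepsilon=\|\pi_{k-1}\|$, the two balances give

$$\eta\approx\varepsilon\cdot\varepsilon^2\cdot\varepsilon^4\cdots\varepsilon^{2^{k-1}}=\varepsilon^{n}.$$

This suggests the following scales and weights, which we use in the proofs:

$$\delta_j=\varepsilon^{2^{k-j}},\qquad \omega_j=\frac{\delta_0}{\delta_j},\qquad V_\varepsilon=\sum_{j=0}^k\omega_j\,(L_j-L_j^*). \tag{2}$$

For four losses, the weights $\omega_j$ are $1,\varepsilon^4,\varepsilon^6,\varepsilon^7$.

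## 3 Theoretical Analysis

The proofs are in Appendix A.

### 3.1 Exact accuracy of Bloop

**Theorem 1 (Convergence of multi-level Bloop).** *Under Assumption 2, there are $C,\eta_0>0$, depending only on $k,L,\mu,B$ and the $\lambda_j$, such that the following holds. For all $\eta\le\eta_0$, all $\theta^0$, and all $t\ge t_0:=\lceil C\eta^{-1}\log((1+\|\theta^0\|)/\eta)\rceil$,*

$$\|\theta^t\|\le C\eta^{1/n},\qquad r_j(\theta^t)^2\le C\eta^{2^{k-j}/n}\quad(0\le j<k).$$

To show that these bounds are sharp, we need two ingredients. Consecutive losses must disagree at the solution, and the main loss must have some directions that the other losses ignore.

**Assumption 3 (Conflict and a private block).** The hierarchy is flat and $b:=\min_{1\le j\le k}\|\nabla_{j-1}L_j(0)\|>0$. Moreover $x_0=(w,x_0')$ with $w\in\mathbb R^N$, the losses $L_1,\dots,L_k$ do not depend on $w$, and

$$L_0=\frac12\sum_{i=1}^Nh_iw_i^2+\tilde L_0(x_0'),\qquad h_i=\frac32+\frac12\cos\frac{(2i-1)\pi}{2N}.$$

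Such a block can be appended to any flat hierarchy with $b>0$. It is an easy problem by itself, since its curvatures lie in $[1,2]$.

**Theorem 2 (Matching lower bound).** *Under Assumption 3, there are $c,\eta_1>0$, depending only on $k,L,\mu,B,b$ and the $\lambda_j$, such that the following holds. Let $\eta\le\eta_1$, let $\theta^0$ be any point with $\min_i|w_i^0|\ge e^{-1/\eta}$, and let $20t_0\le T<N$. Then at least $90\%$ of the steps $t<T$ satisfy*

$$r_j(\theta^t)^2\ge c\,\eta^{2^{k-j}/n}\quad\text{for all }0\le j<k .$$

*In particular, $\|\theta^t\|\ge\sqrt c\,\eta^{1/n}$ at these steps.*

Theorem 2 covers nearly every initialization, but requires the dimension to exceed the horizon. The next result shows that the same error can persist forever in dimension $k+2$.

**Proposition 1 (A period-two orbit).** *In the variables $(w,z_0,\dots,z_k)$, let $L_0=\frac12(w^2+z_0^2)$ and $L_j=\frac12z_j^2-z_{j-1}$, with all $\lambda_j=1$. For every small $\eta$, Bloop has an orbit of period two at distance $(1+o(1))(\eta/2)^{1/n}$ from the solution.*

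### 3.2 Comparison with mixed training

Bloop needs $\Omega(1/\eta)$ steps to travel a fixed distance, because $\|d\|=O(1+\|\theta\|)$. By the results above, reaching and keeping accuracy $\xi$ therefore takes $\xi^{-n}$ steps in the worst case, up to a logarithm. Mixed training has exponent $k$ instead.

**Proposition 2 (Mixed training on flat hierarchies).** *Under Assumption 2, for small $\xi$, gradient descent on $\sum_j\xi^jL_j$ with step $1/L$ satisfies $\|\theta^t\|=O(\xi)$ for all $t$ beyond $O(\xi^{-k}\log(1/\xi))$.*

The exponents agree for two losses. For three losses they are $3$ against $2$, and for six losses $31$ against $5$. Without flatness, Bloop may not approach the solution at all.

**Proposition 3 (Failure with three losses).** *There are three convex losses on $\mathbb R^2$ that satisfy Assumption 1, with $M_2=\{0\}$ and $L_2(x,y)=y^2/2$, and have the following property. For all weights, all $\eta<1/2$ and every start with $x,y>0$, each step of Bloop strictly increases $y$. This remains true if the projections use exponential moving averages (EMAs) of the gradients, initialized at the first gradients.*

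In this example the middle loss is constant on $M_0$. It expresses no preference among the minimizers of $L_0$, yet it blocks the third loss completely.

### 3.3 The best possible surgery rule

One may hope that a different rule avoids the exponent $n$. We call a sequence **short-step** if

$$\theta^{t+1}=\theta^t-\sum_{j=0}^ka_j^t\,\nabla L_j(\theta^t),\qquad a_j^t\ge0,\qquad\sum_{j=0}^ka_j^t\le\frac2L. \tag{3}$$

The coefficients are otherwise arbitrary, and may depend on the whole problem, including its solution. The class contains mixed training with any schedule that respects the cap. It also contains PCGrad (Yu et al., 2020), MGDA (Sener & Koltun, 2018) and the dynamic barrier method (Gong et al., 2021) when their steps are capped in this way. Bloop's coefficients can be negative or large, which is why we treated it separately.

**Theorem 3 (Lower bound for all short-step rules).** *Let $L\ge20\mu$ and $T\ge L/\mu$. There are convex losses on $\mathbb R^{k+1}$ satisfying Assumption 1, with $L_k$ strongly convex, and a point $\theta^0$ with $r_k(\theta^0)\le B/\mu$, such that every short-step sequence from $\theta^0$ satisfies*

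$$r_k(\theta^T)^2\ge10^{-6}\,\frac{B^2}{\mu^2}\Big(\frac{L}{\mu T}\Big)^{1/n}.$$

*The bound also holds if each $\nabla L_j(\theta^t)$ in (3) is replaced by a convex combination of $\nabla L_j(\theta^0),\dots,\nabla L_j(\theta^t)$, such as an EMA, provided that $r_k(\theta^t)\le2r_k(\theta^0)$ for all $t\le T$.*

The obstruction is already present at constant accuracy. The proof gives an instance with $L/\mu=18$ and $B=16$ on which halving the initial distance takes at least $8^n/4$ steps. For six losses, this is more than $10^{27}$ steps.

**Theorem 4 (Optimal mixed training).** *Let the losses be convex and satisfy Assumption 1. Set*

$$\tau_0=\Big\lceil \frac{32L}{\mu}\Big(\frac{8L}{\mu}\Big)^{2n}\Big\rceil,\qquad \varepsilon_t=\Big(\frac{32L}{\mu(t+\tau_0)}\Big)^{1/n},\qquad \theta^{t+1}=\theta^t-\frac1{2L}\nabla V_{\varepsilon_t}(\theta^t).$$

*This sequence is short-step, and for all $T\ge1$,*

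$$r_k(\theta^T)^2\le512\,k\,\frac{B^2}{\mu^2}\Big(\frac{32L}{\mu T}\Big)^{1/n}+\frac{2\tau_0^2}{T^2}\,r_k(\theta^0)^2 .$$

The leading term matches Theorem 3 in $T$, $B$, $\mu$ and $L$, up to a factor $O(k)$. On this class, no short-step surgery has a better worst-case rate than a weighted sum with a schedule fixed in advance. The optimal weighted sum $V_\varepsilon$ is also the Lyapunov function that we use for Bloop in Theorem 1.

## 4 Related Works

The closest rates are those of Shafiei et al., in the corrected version of their paper. They study a weighted combination of proximal-gradient steps with a strongly convex last loss, and allow nonsmooth terms. For three losses, they obtain distance $O(T^{-1/6})$ under error bounds. When the first two solution sets are affine, they obtain $O(T^{-1/2})$, which they show is optimal among polynomial step-size schedules.

Theorem 4 and Proposition 2 recover these two exponents at $k=2$, the second up to a logarithm, and give their values at every depth. Theorem 3 shows that on our class the exponent $1/6$ cannot be improved by any schedule, adaptive or not. We know of no earlier sharp exponent at general depth, and of no earlier rate for multi-level Bloop.

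*Table 1. Steps needed for distance $\xi$, omitting logarithms.*

| Hierarchy | Method | Three losses | $k+1$ losses |
|---|---|---|---|
| Flat | Mixed | $O(\xi^{-2})$ (cf. Shafiei et al.) | $O(\xi^{-k})$ |
| Flat | Bloop (to reach and stay) | $\Theta(\xi^{-3})$ | $\Theta(\xi^{-(2^k-1)})$ |
| Convex, regular | Best short-step rule | $\Theta(\xi^{-6})$ (upper bound: cf. Shafiei et al.) | $\Theta(\xi^{-2(2^k-1)})$ |
| Convex, regular | Bloop | may fail | may fail for $k\ge2$ |

For two losses, Cao et al. (2025) analyze the discrete dynamic barrier method on nonconvex problems. Their potential function is essentially the case $k=1$ of $V_\varepsilon$. Convex two-level rates appear in Sabach & Shtern (2017) and Chen et al. (2024). Vanishing weights for longer hierarchies are studied by Cabot (2005) and Penlington et al. (2024), and a recent prioritized surgery rule is that of Varam & Alhajri (2026).

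Several ideas in our proofs have precedents. Repeated square roots appear in error bounds for degenerate convex systems (Wang & Pang, 1994; Sturm, 2000). Prioritized projections are known in robotics to have algorithmic singularities (Chiaverini, 1997). The oscillation behind Theorem 2 resembles the edge of stability (Cohen et al., 2021), and Chebyshev spectra are a classical tool for lower bounds (Nemirovski, 1992).

## Discussion

Orthogonal projection removes the small weights from the description of the algorithm. It does not remove the ill-conditioning, which returns as a restriction on the step size. With fixed weights and more than two losses, that restriction is more severe than the one faced by mixed training.

Our results concern exact gradients. Theorems 1 and 2 keep the weights $\lambda_j$ fixed as $\eta\to0$, and do not cover projections on EMAs. Theorem 3 is a lower bound for the rules (3), not for all first-order methods: it does not cover long steps, signed coefficients or extrapolation.

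## References

- Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.*, 15(2), 2005.
- Cao, J., Jiang, R., Yazdandoost Hamedani, E., and Mokhtari, A. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
- Chen, P., Shi, X., Jiang, R., and Wang, J. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. arXiv:2402.02155, 2024.
- Chiaverini, S. Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators. *IEEE Trans. Robot. Autom.*, 13(3), 1997.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., and Talwalkar, A. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- Gong, C., Liu, X., and Liu, Q. Bi-objective trade-off with dynamic barrier gradient descent. *NeurIPS*, 2021.
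- Hsieh, Y.-G., Thornton, J., Ndiaye, E., Klein, M., Cuturi, M., and Ablin, P. Careful with that scalpel: improving gradient surgery with an EMA. *ICML*, 2024.
- Nemirovski, A. Information-based complexity of linear operator equations. *J. Complexity*, 8(2), 1992.
- Penlington, M., Zanardi, A., Fiaschi, L., and Frazzoli, E. Lexicographic descent: a gradient-based approach to optimize totally ordered rulebooks via parametric scalarization. arXiv:2409.11199, 2024.
- Sabach, S. and Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, 27(2), 2017.
- Sener, O. and Koltun, V. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
- Shafiei, A., Kungurtsev, V., and Marecek, J. Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version.
- Sturm, J. F. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4), 2000.
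- Varam, D. and Alhajri, M. I. Not all objectives are born equal: priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.
- Wang, T. and Pang, J.-S. Global error bounds for convex quadratic inequality systems. *Optimization*, 31, 1994.
- Yu, T., Kumar, S., Gupta, A., Levine, S., Hausman, K., and Finn, C. Gradient surgery for multi-task learning. *NeurIPS*, 2020.

# Appendix

## A Convergence analysis

A superscript $+$ denotes the next iterate. The constants $c,C>0$ may change from line to line, and depend only on the quantities listed in the statement being proved.

### A.1 Preliminaries

For $\varepsilon\le1/2$, the weights (2) satisfy

$$\omega_0=1,\qquad\omega_{j+1}\le\varepsilon\,\omega_j,\qquad\omega_{j+1}^2=\delta_0\,\omega_j,\qquad\omega_k=\varepsilon^n,\qquad\delta_0=\varepsilon\,\omega_k. \tag{4}$$

In particular $\sum_j\omega_j\le2$, so $V=V_\varepsilon$ is $2L$-smooth. Let $R=\sum_j\omega_jr_j^2$.

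**Lemma 1.** *Under Assumption 1, if $\varepsilon\le(\mu/8L)^2$, then $V\ge\frac\mu{16}R-\frac{8kB^2}\mu\delta_0$.*

*Proof.* Let $z$ be a nearest point to $\theta$ in $M_{j-1}$, and let $s=r_j(z)$. Then $\|\nabla L_j(z)\|\le B+Ls$. Smoothness and quadratic growth give

$$L_j(\theta)-L_j^*\ge\tfrac\mu2s^2-(B+Ls)r_{j-1}-\tfrac L2r_{j-1}^2 .$$

We have $Lsr_{j-1}\le\frac\mu4s^2+\frac{L^2}\mu r_{j-1}^2$. Also $s^2\ge\frac12r_j^2-r_{j-1}^2$, because $r_j\le s+r_{j-1}$. Hence

$$L_j(\theta)-L_j^*\ge\tfrac\mu8r_j^2-Br_{j-1}-\tfrac{2L^2}\mu r_{j-1}^2 .$$

For $j\ge1$, (4) and Young's inequality give

$$\omega_jBr_{j-1}\le\tfrac\mu{32}\omega_{j-1}r_{j-1}^2+\tfrac{8B^2}\mu\delta_0,\qquad\tfrac{2L^2}\mu\omega_jr_{j-1}^2\le\tfrac\mu{32}\omega_{j-1}r_{j-1}^2 .$$

Multiplying the previous inequality by $\omega_j$ and summing over $j$ proves the lemma. ∎

For flat hierarchies we use one more fact. The function $x_j\mapsto L_j(0,\dots,0,x_j)$ is minimized at $0$, and a gradient step of size $\alpha\le1/L$ on it contracts by the factor $1-\alpha\mu$. By smoothness,

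$$\|x_j-\alpha\nabla_jL_j(\theta)\|\le(1-\alpha\mu)\|x_j\|+\alpha Lr_{j-1}. \tag{5}$$

The triangle inequality then gives $\|\nabla_jL_j(\theta)\|\ge\mu\|x_j\|-Lr_{j-1}$.

### A.2 Proof of Theorem 1

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest weights. Define $\varepsilon$ by $\varepsilon^n=2L\bar\lambda^2\eta/\underline\lambda$, and let $Q=\sum_j\omega_j\|\pi_j\|^2$. We take $\eta_0$ small enough for all smallness conditions below.

**Control of the distances.** The gradients $g_0,\dots,g_{j-1}$ vanish on the block $x_j$, so the $j$-th block of $\pi_j$ is $\nabla_jL_j$. It follows that

$$r_j\le r_{j-1}+\|x_j\|\le(1+L/\mu)\,r_{j-1}+\|\pi_j\|/\mu .$$

By induction, $r_j\le C\sum_{i\le j}\|\pi_i\|$. Since the $\omega_j$ decrease, $R\le CQ$.

Smoothness and $\nabla_jL_j(0)=0$ give $L_j-L_j^*\le Br_{j-1}+\frac L2r_j^2$. With (4), we obtain

$$V\le C(R+\delta_0)\le C(Q+\delta_0). \tag{6}$$

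**Descent.** By orthogonality,

$$\langle g_j,d\rangle=\lambda_j\|\pi_j\|^2+\sum_{i<j}\lambda_i\langle g_j,\pi_i\rangle,\qquad\|d\|^2\le\bar\lambda^2Q/\omega_k .$$

Our choice of $\varepsilon$ therefore ensures $L\eta^2\|d\|^2\le\frac12\eta\underline\lambda Q$. For $i<j$, the bound $\|g_j\|\le B+Lr_j$ and (4) give

$$\omega_j\|g_j\|\|\pi_i\|\le B\omega_{i+1}\|\pi_i\|+L\sqrt{\omega_j}\,r_j\sqrt{\omega_{i+1}}\,\|\pi_i\|\le B\sqrt{\delta_0Q}+L\sqrt{\varepsilon RQ}.$$

Since $V$ is $2L$-smooth and $R\le CQ$, for small $\varepsilon$ we get

$$V^+\le V-\tfrac12\eta\underline\lambda Q+C\eta\big(\sqrt{\delta_0Q}+\sqrt\varepsilon\,Q\big)\le V-\tfrac14\eta\underline\lambda Q+C\eta\delta_0 . \tag{7}$$

Combining (6) and (7) yields $V^+\le(1-c\eta)V+C\eta\delta_0$. Moreover $V(\theta^0)\le C(1+\|\theta^0\|^2)$. Hence $V\le C\delta_0$ from some time $t_1\le C\eta^{-1}\log((1+\|\theta^0\|)/\eta)$ onward.

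By Lemma 1, for all $t\ge t_1$ we have $|V|\le C\delta_0$ and

$$r_j^2\le C\delta_0/\omega_j=C\delta_j\qquad(0\le j\le k).$$

This is the claimed bound for $j<k$.

**Control of the last block.** Only $\pi_k$ moves $x_k$, so $x_k^+=x_k-\eta\lambda_k\nabla_kL_k$. For $t\ge t_1$ we have $r_{k-1}\le C\varepsilon$, and (5) gives

$$\|x_k^+\|\le(1-\eta\lambda_k\mu)\|x_k\|+C\eta\varepsilon .$$

Since $\|x_k^{t_1}\|\le C\sqrt\varepsilon$, a further $C\eta^{-1}\log(1/\eta)$ steps give $\|x_k\|\le C\varepsilon$. Thus $\|\theta^t\|\le C\varepsilon$ for $t\ge t_0$. ∎

We may assume $t_0\ge1/\eta$. Summing (7) from $t_0$ and using $\|d\|^2\le\bar\lambda^2Q/\omega_k$, we record for later use that

$$\sum_{t=t_0}^{T-1}\|d^t\|^2\le C\varepsilon\,T\qquad(T>t_0). \tag{8}$$

### A.3 Proof of Theorem 2

Expanding the projections, we can write $d=\sum_jA_jg_j$ with $A_k=\lambda_k$. Fix such a representation at each step.

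**Small distances force a large coefficient.** Suppose that $\|\theta\|\le c_1$ and $\|d\|\le c_1$, where $c_1$ is a small constant. We claim that

$$Lr_j|A_j|\ge\tfrac b4|A_{j+1}|\qquad(0\le j<k). \tag{9}$$

The $j$-th block of $d$ equals $\sum_{l\ge j}A_l\nabla_jL_l$. For small $c_1$,

$$\|\nabla_jL_j\|\le Lr_j,\qquad\|\nabla_jL_{j+1}\|\ge b/2,\qquad\|g_l\|\le2B .$$

We argue by downward induction on $j$. Let $\zeta=4Lc_1/b$, and take $c_1$ small enough that $\zeta\le1/2$. If (9) holds for the indices above $j$, then $|A_{l+1}|\le\zeta|A_l|$ for $j<l<k$. Hence $|A_{j+1}|\ge\lambda_k$ and $\sum_{l\ge j+2}|A_l|\le2\zeta|A_{j+1}|$. Consequently,

$$Lr_j|A_j|\ge\Big(\frac b2-4B\zeta-\frac{c_1}{\lambda_k}\Big)|A_{j+1}|\ge\frac b4|A_{j+1}|$$

for small $c_1$, which proves (9). Chaining these inequalities gives

$$|A_0|\prod_{j<k}r_j\ge\lambda_k\Big(\frac b{4L}\Big)^k. \tag{10}$$

**The coefficient is rarely large.** Let $a_t=\eta A_0^t$. Only $g_0$ acts on $w$, so

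$$w_i^T=\Psi(h_i)\,w_i^0,\qquad\Psi(h)=\prod_{t<T}(1-a_th).$$

Gauss–Chebyshev quadrature with $N$ nodes is exact for all polynomials of degree less than $2N$, and in particular for $\Psi^2$. Together with Jensen's inequality, this gives

$$\frac1N\sum_i\Psi(h_i)^2=\frac1\pi\int_0^\pi\Psi\big(\tfrac32+\tfrac12\cos\varphi\big)^2d\varphi\ge\exp\Big(\frac2\pi\int_0^\pi\log\big|\Psi\big(\tfrac32+\tfrac12\cos\varphi\big)\big|\,d\varphi\Big).$$

The classical integral $\frac1\pi\int_0^\pi\log|\alpha-\gamma\cos\varphi|\,d\varphi$ equals $\log\frac{|\alpha|+\sqrt{\alpha^2-\gamma^2}}2$ if $|\alpha|\ge|\gamma|$, and $\log\frac{|\gamma|}2$ otherwise. In both cases it is at least $\log\frac{\max(|\alpha|,|\gamma|)}2$.

For the $t$-th factor of $\Psi$, we have $\alpha=1-\frac32a_t$ and $\gamma=\frac12a_t$. Since $\alpha+3\gamma=1$, the maximum is at least $1/4$. The integral is therefore at least $\log\big(\max(1,2|a_t|)/8\big)$.

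Theorem 1 gives $\|w^T\|\le1$ for small $\eta$, while $|w_i^0|\ge e^{-1/\eta}$. Taking logarithms,

$$\sum_{t<T}\log\max(1,2|a_t|)\le T\log8+1/\eta\le4T .$$

By Markov's inequality, $|a_t|$ exceeds a suitable absolute constant at no more than $T/40$ steps.

**Conclusion.** Discard those steps and the first $t_0\le T/20$ steps. Discard also the later steps with $\|d^t\|>c_1$. By (8), there are at most $T/40$ of these when $\eta$ is small.

At least $90\%$ of the steps remain. At each of them, $\|\theta^t\|\le c_1$ by Theorem 1, and (10) gives $\prod_{j<k}r_j\ge c\eta$. Theorem 1 also gives $r_j\le C\eta^{2^{k-1-j}/n}$, and the product of these upper bounds is $C\eta$. Each $r_j$ is therefore at least a constant multiple of its upper bound. ∎

### A.4 Proof of Proposition 1

Let $e_w,e_0,\dots,e_k$ be the coordinate vectors. Given positive numbers $m_{-1},\dots,m_{k-1}$, consider the point

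$$w=m_{-1},\qquad z_j=m_{j-1}/m_j\quad(0\le j<k),\qquad z_k=0 .$$

For $-1\le j<k$, set $\nu_j=e_w-\sum_{0\le i\le j}m_ie_i$ and $W_j=\|\nu_j\|^2$. The vector $\nu_{j-1}$ spans the orthogonal complement of $g_0,\dots,g_{j-1}$ in $\mathrm{span}(e_w,e_0,\dots,e_{j-1})$. Hence

$$\pi_j=z_je_j+\frac{m_{j-1}}{W_{j-1}}\,\nu_{j-1}\qquad(0\le j\le k).$$

These vectors form an orthogonal basis of $\{z_k=0\}$. Thus $d=\alpha e_w$ exactly when $\alpha\langle e_w,\pi_j\rangle=\|\pi_j\|^2$ for all $j$. These conditions read

$$\alpha=m_{k-1},\qquad m_{j-1}=\alpha\,m_j^2/W_j\quad(0\le j<k),$$

where $W_{j-1}=W_j-m_j^2$ and $W_{-1}=1$.

To solve them, start from $\alpha=m_{k-1}=\tau$ and $W_{k-1}=1$ with $\tau$ small, and run the two recursions downward. Then divide $\alpha$ and all $m_j$ by $\sqrt{W_{-1}}$, and all $W_j$ by $W_{-1}$. This preserves the recursions and makes $W_{-1}=1$. As $\tau\to0$, we have $m_j\sim\tau^{2^{k-j}-1}$ and $z_j\sim\tau^{2^{k-j}}$, so $\|\theta\|\sim\tau^2$.

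With $\eta=2w/\alpha\sim2\tau^{2n}$, one step maps $w$ to $-w$ and fixes the other coordinates. The losses are even in $w$, so the next step returns to the starting point. By continuity in $\tau$, every small $\eta$ is obtained. ∎

### A.5 Proof of Proposition 2

Let $\kappa=L/\mu$, $G=8\kappa$, $\alpha_j=\xi^j/\kappa$ and $\Theta=\max_j\|x_j\|/G^j$. Then $r_j\le2G^j\Theta$. By (5) and $\|g_l\|\le B+L\|\theta\|$, for $\xi\le1/2$,

$$\|x_j^+\|\le(1-\alpha_j)\|x_j\|+\alpha_j\big(\kappa r_{j-1}+2\xi\kappa\|\theta\|+2\xi B/\mu\big).$$

If $\xi\le1/(16\kappa G^k)$, the first two terms in the last parenthesis are each at most $G^j\Theta/4$. Therefore

$$\|x_j^+\|/G^j\le\Theta-\tfrac12\alpha_j\,(\Theta-4\xi B/\mu).$$

The positive part of $\Theta-4\xi B/\mu$ thus contracts by the factor $1-\xi^k/(2\kappa)$ at each step, and the claim follows. ∎

### A.6 Proofs of Proposition 3 and Theorem 3

**A building block.** Let $\chi(u)=\sqrt{1+u^2}-1$, and let $\mathcal K$ be the closed convex set $\{(u,v):v\le-\chi(u)\}$. Define

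$$\phi(x,y)=\max_{(u,v)\in\mathcal K}\Big\{ux+vy-\tfrac12(u^2+v^2)\Big\}.$$

This function is convex, nonnegative and even in $x$. Its gradient is the projection onto $\mathcal K$, so it is $1$-smooth. Writing $\nabla\phi(x,y)=(u,v)$, we have

$$-v\ge\chi(u),\qquad\text{and}\qquad0\le u\le x\ \text{ whenever }x\ge0. \tag{11}$$

The first inequality is the source of the difficulty: any use of this gradient to reduce $x$ also increases $y$.

We need lower bounds on $\phi$. Clearly $\phi(0,y)=0$ for $y\ge0$, and the point $(0,\min(y,0))\in\mathcal K$ gives $\phi\ge\frac12\min(y,0)^2$. The point $(u,-\chi(u))$ gives $\phi\ge ux-\chi(u)y-u^2$, which shows that $\phi>0$ when $x\ne0$.

Let $e=(y-4)_+$. Since $\chi(u)\le\min(|u|,u^2/2)$, we have $\chi(u)y\le2u^2+|u|e\le3u^2+e^2/4$. Taking $u=x/8$ gives $\phi\ge x^2/16-e^2/4$. When $y<0$, we average this bound and $\phi\ge y^2/2$ with weights $8/9$ and $1/9$. In all cases,

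$$\phi(x,y)+\tfrac12(y-4)_+^2\ge\tfrac1{18}\,\mathrm{dist}\big((x,y),\{0\}\times[0,4]\big)^2. \tag{12}$$

**Proof of Proposition 3.** Take $L_0=\phi(x,y)+\frac12x^2$, $L_1=-x$ and $L_2=\frac12y^2$. Then $M_0=M_1=\{0\}\times[0,\infty)$ and $M_2=\{0\}$. Assumption 1 holds with $L=2$ and $\mu=B=1$.

If $x>0$, then $\phi(x,y)>\min\phi$, so $\nabla\phi\ne0$, and (11) gives $v<0$. Hence $g_0=(x+u,v)$ is a positive multiple of $(1,-s)$ for some $s>0$. The same holds for any average of such gradients. Since $g_1=(-1,0)$, we get

$$\pi_1=-\frac s{1+s^2}\,(s,1),\qquad\pi_2=0 .$$

Thus $x^+\ge(1-2\eta)x>0$ and $y^+>y$, and the claim follows by induction. ∎

**The hard instance for Theorem 3.** For $\beta\ge16$ and $\theta=(x_0,\dots,x_{k-1},y)\in\mathbb R^{k+1}$, let

$$L_0=\phi(x_0,y)+\tfrac12(y-4)_+^2,\qquad L_j=\phi(x_j,y)-\beta x_{j-1}\quad(0<j<k),\qquad L_k=\tfrac12\|\theta\|^2-\beta x_{k-1}.$$

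By (12), $M_j=\{x_0=\dots=x_j=0,\ 0\le y\le4\}$ for $j<k$, and $M_k=\{0\}$. Assumption 1 holds with $(L,\mu,B)=(2,1/9,\beta)$.

Start at $\theta^0=(0,\dots,0,2)$, and use nonnegative coefficients with $\sum_ja_j^t\le1$. We will show that

$$\|\theta^T\|\le1\quad\Longrightarrow\quad\sum_{t<T}a_0^t\ge\frac14\Big(\frac{\beta^2}{32}\Big)^n. \tag{13}$$

Assume that $\|\theta^T\|\le1$. For $j<k$, let $(u_j^t,v_j^t)$ be the gradient of $\phi$, or the average of such gradients, that is used for $L_j$ at step $t$. It lies in $\mathcal K$ by convexity. For weights $\gamma_t\in[0,1]$ chosen below, set

$$S_j=\sum_{t<T}\gamma_ta_j^t,\qquad F_j=\sum_{t<T}\gamma_ta_j^tu_j^t,\qquad P=-\sum_{j<k}\sum_{t<T}\gamma_ta_j^tv_j^t\ \ge0 .$$

In both versions of the theorem, we establish that

$$P+1\le4S_k,\qquad\beta S_{j+1}\le F_j+1+4S_k\quad(0\le j<k). \tag{14}$$

**Current gradients.** The updates are

$$x_j^+=(1-a_k)x_j-a_ju_j+\beta a_{j+1},\qquad y^+=(1-a_k)y-a_0(y-4)_+-\sum_{j<k}a_jv_j .$$

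By (11) and $a_j+a_k\le1$, every $x_j$ stays nonnegative. Let $\tau<T$ be the last time with $y^\tau\ge2$. At that step, $(1-a_k)y-a_0(y-4)_+\ge2(1-a_k)$. At later steps, $(y-4)_+=0$.

Take $\gamma_t=0$ for $t<\tau$, and $\gamma_t=\prod_{t<t'<T}(1-a_k^{t'})$ for $t\ge\tau$. By telescoping, $\prod_{\tau\le t<T}(1-a_k^t)=1-S_k$. Unrolling the updates from time $\tau$ gives

$$1\ge y^T\ge2(1-S_k)+P,\qquad1\ge x_j^T\ge\beta S_{j+1}-F_j ,$$

which implies (14).

**Averaged gradients.** Here $\|\theta^t\|\le4$ for all $t\le T$. The term $(y-4)_+$ therefore always vanishes, and every average of gradients of $\frac12\|\theta\|^2$ has entries at most $4$. Take $\gamma_t=1$. Summing the updates from time $0$ gives

$$1\ge y^T\ge2+P-4S_k,\qquad1\ge x_j^T\ge\beta S_{j+1}-F_j-4S_k ,$$

which is (14).

**Repeated squaring.** Apply the triangle inequality to the planar vectors $\gamma_ta_j^t\,(1,u_j^t)$. Since $\sqrt{1+u^2}\le1-v$ on $\mathcal K$,

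$$\sqrt{S_j^2+F_j^2}\le\sum_t\gamma_ta_j^t\sqrt{1+(u_j^t)^2}\le S_j+P .$$

Hence $F_j\le\sqrt{2PS_j}+P$. By (14), $S_k\ge1/4$, and the ratios $\sigma_j=S_j/S_k$ satisfy

$$\beta\sigma_{j+1}\le\sqrt{8\sigma_j}+8 .$$

If $\sigma_{j+1}\ge1$, then $\beta\ge16$ gives $\sigma_j\ge(\beta^2/32)\,\sigma_{j+1}^2\ge1$. Starting from $\sigma_k=1$, we obtain $\sigma_0\ge(\beta^2/32)^n$. This proves (13), because $\sum_ta_0^t\ge S_0=\sigma_0S_k$. Taking $\beta=16$ gives the bound $8^n/4$ stated after Theorem 3.

**Rescaling.** Now let $L,\mu,B,T$ be as in Theorem 3, and put

$$\beta=16\Big(\frac{20\mu T}L\Big)^{1/(2n)},\qquad s=\frac B{10\mu\beta},\qquad\hat L_j(\theta)=10\mu s^2L_j(\theta/s).$$

The losses $\hat L_j$ satisfy Assumption 1 with constants $(L,\mu,B)$. We start at $(0,\dots,0,2s)$, whose distance to the solution is $2s\le B/\mu$.

If $\theta^t$ is short-step for these losses, then $\theta^t/s$ follows the unscaled instance with coefficients that sum to at most $20\mu/L\le1$ at each step. Their total is at most $20\mu T/L$, which is strictly less than

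$$\frac14\Big(\frac{\beta^2}{32}\Big)^n=\frac{8^n}4\cdot\frac{20\mu T}L .$$

By (13),

$$\|\theta^T\|^2>s^2\ge10^{-6}\,\frac{B^2}{\mu^2}\Big(\frac L{\mu T}\Big)^{1/n}.\qquad∎$$

### A.7 Proof of Theorem 4

The choice of $\tau_0$ ensures $\varepsilon_t\le(\mu/8L)^2$. The coefficients $\omega_j/(2L)$ sum to at most $1/L$, so the sequence is short-step.

The function $V=V_{\varepsilon_t}$ is convex and $2L$-smooth. A gradient step of size $1/(2L)$ therefore satisfies the standard inequality

$$V(\theta^{t+1})-V(z)\le L\big(\|\theta^t-z\|^2-\|\theta^{t+1}-z\|^2\big)\qquad\text{for all }z .$$

Take $z$ to be the projection of $\theta^t$ on $M_k$, so that $V(z)=0$. Write $\rho_t=r_k(\theta^t)^2$, $D=128kB^2/\mu^2$ and $\tau=t+\tau_0$. Lemma 1 and (4) give

$$V(\theta^{t+1})\ge\frac\mu{16}\,\omega_k\,(\rho_{t+1}-D\varepsilon_t).$$

Since $\mu\omega_k/(16L)=2/\tau$, the two inequalities combine into

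$$(\tau+2)\rho_{t+1}\le\tau\rho_t+2D\varepsilon_t .$$

Multiply by $\tau+1$ and sum over $t<T$. The sequence $(t+\tau_0)\varepsilon_t$ is nondecreasing, so $(\tau+1)\varepsilon_t\le2(T+\tau_0)\varepsilon_T$. We obtain

$$(T+\tau_0)(T+\tau_0+1)\,\rho_T\le\tau_0(\tau_0+1)\,\rho_0+4DT(T+\tau_0)\,\varepsilon_T .$$

Hence $\rho_T\le2\tau_0^2\rho_0/T^2+4D\varepsilon_T$, which gives the stated bound. ∎
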